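\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newcommand{\heading}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{center}
{\large\bf WHERE A COMPETITOR OF THE USUAL CONFIDENCE INTERVAL IN LINEAR REGRESSION MUST BE LONGER}

\medskip
SHORT RUNNING TITLE: LIMITS OF ADMISSIBILITY IN REGRESSION
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Summary}\end{center}

\noindent In normal linear regression, a competitor of the usual confidence interval for a linear parameter $\theta$ may save expected length at some parameter values and pay for this at others. We determine where the payment can be confined. Let $\gamma$ be a linear parameter divided by the standard deviation of its least squares estimator, and suppose that this estimator has correlation $\rho\ne0$ with that of $\theta$. If the error variance is unknown then, for every nonempty open set $U$, some interval has exact coverage and strictly smaller expected length than the usual one for all $\gamma\notin U$. If the variance is known, this is possible if and only if $U$ meets every arithmetic progression with step $2|\rho|z$, where $z$ is the two-sided normal critical value. Necessity holds for all confidence sets and strengthens Joshi's admissibility theorem. As the residual degrees of freedom $m$ increase, the best relative saving at a point $\gamma_0\notin U$ stays bounded away from zero if $U$ meets every such progression, and tends to zero otherwise. Its exact order is $m^{-1/2}$ when $U$ misses the progression through $\gamma_0$.

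\bigskip
\noindent{\sl Keywords:} admissibility; confidence interval; expected length; lattice prior; spending function.

\heading{1. Introduction}

Let the responses satisfy $Y=X\beta+\varepsilon$, with a known $n\times p$ matrix $X$ of rank $p$ and with $\varepsilon\sim N(0,\sigma^2I_n)$. Write $\hat\beta$ for the least squares estimator and $\hat\sigma^2$ for the residual mean square, which has $m=n-p$ degrees of freedom. We wish to estimate $\theta=a^T\beta$, where $a\neq0$. Its estimator $\hat\Theta=a^T\hat\beta$ has variance $\sigma^2v_{11}$, and the usual $1-\alpha$ confidence interval is
\[
I=\big[\hat\Theta\pm t(m)\sqrt{v_{11}}\,\hat\sigma\big].
\]
Here $0<\alpha<1$ and $t(m)$ is the $1-\alpha/2$ quantile of the $t_m$ distribution. We write $m=\infty$ when $\sigma$ is known. In that case $\hat\sigma$ means $\sigma$, and $t(\infty)=z$ is the normal quantile.

Pratt (1961), Farchione \& Kabaila (2008) and Kabaila \& Giri (2009) construct intervals that are shorter than $I$ on average near a favoured parameter value. Kabaila, Giri \& Leeb (2010, Theorem 1) show that, in a broad class ${\cal D}$, such a saving has a price: a member of ${\cal D}$ that has coverage at least $1-\alpha$, and smaller expected length than $I$ somewhere, has larger expected length somewhere else. For known $\sigma$ they deduce the same for all confidence sets from Joshi (1969). Leeb \& Kabaila (2017) treat all confidence sets when $\sigma$ is unknown, comparing expected lengths conditionally on $\hat\sigma$.

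Each of these admissibility theorems assumes the comparison of lengths at every parameter value. At how many of these values is it needed? Equivalently, to how small a set can the price be confined? We answer this for sets described by one standardized linear parameter $\gamma$, whose estimator is correlated with $\hat\Theta$.

The answer depends on whether $\sigma$ is known. For unknown $\sigma$, the comparison cannot be dropped on any nonempty open set of values of $\gamma$, however small or remote (Section 3). For known $\sigma$, it can be dropped everywhere except on a single arithmetic progression, and a closed set of values of $\gamma$ suffices only if it contains such a progression (Section 4). Section 5 reconciles the two answers by bounding the saving as $m\to\infty$. Section 2 describes the competitors, and the proofs are in the appendices.

Several of our tools are well established. We obtain exact coverage by dividing $\alpha$ between the two tails with a spending function, as in Puza \& O'Neill (2006), Yu \& Hoff (2018) and Hoff \& Yu (2019). The lower bounds use Pratt's (1961) expression for expected length and the limiting argument of Blyth (1951). The duality between improvements and priors is in the tradition of Stein (1955); Evans, Hansen \& Stark (2005) use a duality of this kind for minimax confidence sets on restricted parameter spaces. The step that is new, to our knowledge, is to identify all the priors that can obstruct an improvement on $I$. They are the periodic priors with one particular period when $\sigma$ is known, and only the uniform prior when it is not.

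\heading{2. Description of the competitors}

Fix a vector $c\ne0$ and a number $\tau_0$, and put $\tau=c^T\beta-\tau_0$ and $\hat\tau=c^T\hat\beta-\tau_0$. Let $\sigma^2v_{22}$ be the variance of $\hat\tau$, and let $\rho$ be its correlation with $\hat\Theta$. {\it We assume throughout that $\rho\ne0$.} After changing the sign of $\tau$ if necessary, $0<\rho\le1$. Set
\[
\gamma=\frac{\tau}{\sigma\sqrt{v_{22}}},\qquad \hat\gamma=\frac{\hat\tau}{\hat\sigma\sqrt{v_{22}}}.
\]

Our lower bounds concern arbitrary, possibly randomized, confidence sets. Such a set is a measurable function $\varphi(y,\theta')\in[0,1]$, the probability that $\theta'$ is included when $Y=y$. Its length is $\int\varphi(y,\theta')\,d\theta'$. We call it {\it valid} if its coverage probability is at least $1-\alpha$ at every parameter value, and {\it exact} if equality always holds. Its scaled expected length $e$ is its expected length divided by that of $I$.

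Our examples are intervals of the form introduced by Kabaila \& Giri (2009),
\[
J(b,s)=\Big[\hat\Theta-\sqrt{v_{11}}\,\hat\sigma\, b(\hat\gamma)\ \pm\ \sqrt{v_{11}}\,\hat\sigma\, s(\hat\gamma)\Big].
\]
For these, $e=e(\gamma)$ depends only on $\gamma$. Let ${\cal G}(d)$ be the set of pairs of smooth (that is, infinitely differentiable) functions $b:\R\to\R$ and $s:\R\to(0,\infty)$ with $b(x)=0$ and $s(x)=t(m)$ for $|x|\ge d$. Thus $J(b,s)=I$ whenever $|\hat\gamma|\ge d$. If in addition $b$ is odd and $s$ is even, we call $J(b,s)$ {\it symmetric}. When $m<\infty$ and $\rho<1$, these symmetric intervals belong to the class ${\cal D}$ of Kabaila, Giri \& Leeb (2010).

\heading{3. Main result}

The following theorem shows that the price of improving on $I$ can be confined to any nonempty open set of values of $\gamma$.

\begin{theorem}
Suppose that $\sigma$ is unknown. Let $U\subset\R$ be nonempty and open, and let $d>\rho\,t(m)$. Then there is $(b,s)\in{\cal G}(d)$ such that $J(b,s)$ is exact and
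\[
e(\gamma)<1\quad\text{for every }\gamma\notin U.
\]
If $U=-U$, then $J(b,s)$ can be chosen to be symmetric.
\end{theorem}

\noindent Appendix A contains the proof.

For example, take $U=\{\gamma:100<|\gamma|<100.01\}$ and $\rho<1$. Some member of ${\cal D}$ has the same coverage as $I$ and is strictly shorter on average at all other values of $\gamma$. Hence the length condition in Theorem 1 of Kabaila, Giri \& Leeb (2010) cannot be restricted to any proper closed symmetric set of values of $\gamma$, even for exact intervals with smooth endpoints. The case $\rho=1$ covers Student's interval for the mean $\theta$ of a normal sample. That interval can be beaten whenever $\theta/\sigma$ lies outside any prescribed nonempty open interval.

The proof uses a separation argument, and for a given $m$ it supplies no numerical value for the saving, which may be very small.

\heading{4. Results for known error variance}

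For known $\sigma$ the situation is quite different. A discrete set of comparisons already rules out every competitor.

\begin{theorem}
Suppose that $\sigma$ is known. Fix $\beta^{(0)}\in\R^p$ and put
\[
\beta^{(j)}=\beta^{(0)}+2jz\sigma\,\frac{(X^TX)^{-1}a}{\sqrt{v_{11}}},\qquad j\in\Z.
\]
If a valid confidence set $\varphi$ has $e\le1$ at every $\beta^{(j)}$, then $\varphi$ equals the indicator of $I$ almost everywhere.
\end{theorem}

This strengthens the known variance result in Section 4 of Kabaila, Giri \& Leeb (2010), and the univariate theorem of Joshi (1969) on which that result rests. Passing from $\beta^{(j)}$ to $\beta^{(j+1)}$ increases $\theta$ by the length of $I$, and increases $\gamma$ by $2\rho z$. From now on, a {\it progression} means a set of the form $\gamma_0+2\rho z\Z$. Progressions are the only obstruction.

\begin{theorem}
Suppose that $\sigma$ is known and that $U\subset\R$ is open. The following are equivalent.
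\begin{enumerate}
\item[(a)] $U$ meets every progression.
\item[(b)] Some valid confidence set, not almost everywhere equal to $I$, has $e\le1$ whenever $\gamma\notin U$.
\item[(c)] For each $d>\rho z$ there is $(b,s)\in{\cal G}(d)$ such that $J(b,s)$ is exact, differs from $I$, and has $e(\gamma)<1$ for every $\gamma\notin U$.
\end{enumerate}
If $U=-U$, the interval in (c) can be chosen to be symmetric.
\end{theorem}

\noindent Both theorems are proved in Appendix B.

In particular, when $\sigma$ is known, the price can be confined to an open interval of values of $\gamma$ if and only if that interval is longer than $2\rho z$. For $\alpha=0.05$ and $\rho=1/\sqrt2$, as in the factorial example of Kabaila \& Giri (2009), this threshold is about $2.77$.

The condition is arithmetic and is not a matter of density. Take a single $N(\theta,1)$ observation and compare expected lengths only at $\theta\in h\Z$, where $h>0$. By Theorem 3 with $\rho=1$, the usual interval remains admissible if and only if $2z/h$ is an integer. So the grid with spacing $2z$ suffices, while there are arbitrarily fine grids that do not.

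\heading{5. Size of the saving for large $\boldsymbol m$}

We return to unknown $\sigma$. Fix $\alpha$, $\rho$, a nonempty open set $U$ and a point $\gamma_0\notin U$. For each finite $m$, take any model with $m$ residual degrees of freedom and correlation $\rho$. Define $\Delta_m$ to be the supremum of $1-e$ over all parameter values with $\gamma=\gamma_0$, and over all valid confidence sets that have $e\le1$ whenever $\gamma\notin U$. Theorem 1 says that $\Delta_m>0$. The threshold of Section 4 decides whether this saving persists.

\begin{theorem}
There is a constant $C$, depending only on $\alpha$, $\rho$, $U$ and $\gamma_0$, such that the following hold for all finite $m\ge1$.
\begin{enumerate}
\item[(a)] If $U$ meets every progression, then $\Delta_m\ge C^{-1}$.
\item[(b)] If $U$ misses some progression, then $C^{-1}m^{-1/2}\le\Delta_m\le Cm^{-1/4}$.
\item[(c)] If $U$ misses the progression through $\gamma_0$, then $C^{-1}m^{-1/2}\le\Delta_m\le Cm^{-1/2}$.
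\end{enumerate}
The lower bounds are achieved by exact intervals $J(b,s)$, with $(b,s)\in{\cal G}(d)$ for some $d=d(m)$, which are symmetric if $U=-U$.
\end{theorem}

\noindent The proof is in Appendix C. We do not claim that the exponent $1/4$ in (b) is best possible.

\heading{Appendix A: Proof of Theorem 1}

We first turn a function $g$ into an exact interval. We then show that $g$ can be chosen to reduce expected length outside $U$. The lemmas allow $1\le m\le\infty$. The letter $C$ denotes a positive constant whose value may change between occurrences. We abbreviate $t(m)$ to $t$, and note that $z\le t\le t(1)$.

Put $G=(\hat\Theta-\theta)/(\sigma\sqrt{v_{11}})$, $H=\hat\tau/(\sigma\sqrt{v_{22}})$, $W=\hat\sigma/\sigma$ and $T=G/W$, so that $\hat\gamma=H/W$. The pair $(G,H)$ is normal with means $0$ and $\gamma$, unit variances and correlation $\rho$. It is independent of $W$. We have $mW^2\sim\chi^2_m$ for $m<\infty$, and $W=1$ for $m=\infty$. With $\phi$ the standard normal density, define
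\[
k(x,\gamma)=E\{W^2\phi(Wx-\gamma)\},\qquad Kh(\gamma)=E\{Wh(\hat\gamma)\}=\int h(x)k(x,\gamma)\,dx.
\]
The scaled expected length of $J(b,s)$ satisfies
\begin{equation}\label{len}
t\,E(W)\{e(\gamma)-1\}=K(s-t)(\gamma).
\end{equation}
For $\kappa>0$, write
\[
Dg(x)=g(x-\kappa)-g(x+\kappa),\qquad g^*(x)=|g(x-\kappa)|+|g(x+\kappa)|.
\]

\begin{lemma}\label{exact}
Let $\kappa=\rho t$. Suppose that $g$ is smooth and vanishes for $|x|\ge L$, and that $|g|\le A$, $|g'|\le A$ and $L\le Am$. There are $\eta_0>0$ and $C$, depending only on $A$ and $\alpha$, such that for each $0<\eta\le\eta_0$ there is $(b,s)\in{\cal G}(L+\kappa)$ for which $J(b,s)$ is exact and
\begin{equation}\label{expansion}
\big|s-t-\tfrac12\eta\,Dg\big|\le C\eta^2g^*.
\end{equation}
This interval is symmetric if $g$ is odd, and it differs from $I$ if $g\not\equiv0$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $T$. Define
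\[
\xi(x,y)=(x-\rho y)\Big(\frac{m+t^2}{m+y^2}\Big)^{1/2},\qquad
Q(x,y)=F(y)-\eta F'(t)\,g(\xi(x,y)),
\]
with $\xi(x,y)=x-\rho y$ when $m=\infty$. For finite $m$,
\[
\xi(\hat\gamma,T)=(m+t^2)^{1/2}\,\frac{H-\rho G}{(mW^2+G^2)^{1/2}}.
\]
The variables $H-\rho G$, $mW^2+G^2$ and $T$ are mutually independent. Hence $\xi(\hat\gamma,T)$ is independent of $T$. This is also true for $m=\infty$, when $\xi(\hat\gamma,T)=H-\rho G$. Since $F(T)$ is uniform, conditioning on $\xi(\hat\gamma,T)$ gives
\begin{equation}\label{cover}
P\big(\alpha/2\le Q(\hat\gamma,T)\le1-\alpha/2\big)=1-\alpha
\end{equation}
as soon as $\eta F'(t)A\le\alpha/2$.

We now solve these inequalities for $T$. All bounds are uniform in $x$ and $m$. On the two intervals $|y\mp t|\le z/2$, the density $F'$ is bounded away from zero and $F''$ is bounded. On these intervals
\[
\frac{\partial\xi}{\partial y}=-\rho\Big(\frac{m+t^2}{m+y^2}\Big)^{1/2}-\frac{y\,\xi}{m+y^2}
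\]
is bounded wherever $|\xi|\le L$, so $\partial Q/\partial y=F'(y)+O(\eta)>0$ for small $\eta$. Outside their interiors, $F(y)$ is bounded away from $\alpha/2$ and $1-\alpha/2$, and $Q=F+O(\eta)$. It follows that
\[
\{y:\alpha/2\le Q(x,y)\le1-\alpha/2\}=[y_-(x),y_+(x)],
\]
where $y_\pm=\pm t+O(\eta)$. The functions $y_\pm$ are smooth by the implicit function theorem. Since $Q(x,y_\pm)-Q(x,\pm t)=\eta F'(t)g(x\mp\kappa)$, the mean value theorem gives
\[
y_\pm(x)=\pm t+\eta\,g(x\mp\kappa)\{1+O(\eta)\}.
\]
Take $b=(y_++y_-)/2$ and $s=(y_+-y_-)/2$. Then $(b,s)\in{\cal G}(L+\kappa)$, inequality \eqref{expansion} holds, and $J(b,s)\ne I$ if $g\not\equiv0$. The event in \eqref{cover} is the event that $\theta\in J(b,s)$. Finally, if $g$ is odd then $Q(-x,-y)=1-Q(x,y)$, so $y_-(-x)=-y_+(x)$ and the interval is symmetric.
\end{proof}

Next we collect some properties of $k$. Clearly $k(-x,-\gamma)=k(x,\gamma)$. For finite $m$, the density $f_W(w)$ of $W$ is proportional to $w^{m-1}e^{-mw^2/2}$. Rescaling $w$ by $(1+x^2/m)^{1/2}$ in the integral defining $k$ gives
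\begin{equation}\label{factor}
k(x,\gamma)=\phi(\gamma)\,\omega(x)\,\Psi(\gamma\zeta(x)),
\end{equation}
where
\[
\omega(x)=(1+x^2/m)^{-(m+2)/2},\qquad \zeta(x)=\frac{x}{(1+x^2/m)^{1/2}},\qquad \Psi(y)=E(W^2e^{Wy}).
\]
This also holds for $m=\infty$, with $\omega(x)=e^{-x^2/2}$ and $\zeta(x)=x$.

\begin{lemma}\label{kernel}
\begin{enumerate}
\item[(i)] If $x'\ge\max(x,0)$, then $k(x,\gamma)/k(x',\gamma)$ is nonincreasing in $\gamma\ge0$.
\item[(ii)] Let $0<x_1<x_2<R$. There is $C$, not depending on $m$, such that $k(x,\gamma)\le Ce^{-\gamma/C}k(x',\gamma)$ whenever $\gamma\ge0$, $|x|\le x_1$ and $x_2\le x'\le R$.
\item[(iii)] If $m<\infty$, then $\int|x\,\partial_xk(x,\gamma)|\,dx\le(2m+4)^{1/2}$. Also $|x\,\partial_xk(x,\gamma)|\le C_mk(2x,\gamma)$ for a constant $C_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $(\log\Psi)'$ is positive and nondecreasing, and $(\log\Psi)'(0)=E(W^3)\ge1$. For $\gamma\ge0$, the derivative $\zeta\cdot(\log\Psi)'(\gamma\zeta)$ of $\log\Psi(\gamma\zeta)$ with respect to $\gamma$ is therefore negative for $\zeta<0$, and nonnegative and nondecreasing for $\zeta\ge0$. This proves (i).

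For (ii), use $\omega(x)\le1$, $\omega(x')\ge e^{-3R^2/2}$ and
\[
\Psi(\gamma\zeta(x))\le\Psi(\gamma\zeta(x_1))\le e^{-\gamma\{\zeta(x_2)-\zeta(x_1)\}}\,\Psi(\gamma\zeta(x')),
\]
together with $\zeta'\ge(1+R^2)^{-3/2}$ on $[0,R]$.

For (iii), note that $x\,\partial_x\phi(wx-\gamma)=w\,\partial_w\phi(wx-\gamma)$. Integration by parts in $w$ gives
\[
x\,\partial_xk(x,\gamma)=E\{(mW^2-m-2)W^2\phi(Wx-\gamma)\}.
\]
The integral in (iii) is thus at most $E\{|mW^2-m-2|\,W\}$, which is at most $(2m+4)^{1/2}$ by the Cauchy--Schwarz inequality. The last assertion holds because $|mw^2-m-2|f_W(w)/f_W(w/2)$ is bounded.
\end{proof}

The next lemma is the source of the difference between known and unknown variance. We use a theorem of Landau (see Widder, 1941, Chapter II): the Laplace transform of a positive measure has a singularity at each finite endpoint of its interval of convergence.

\begin{lemma}\label{rigid}
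Let $\kappa,r>0$ and let $\pi$ be a nonzero positive measure on $\R$. Suppose that $M(x)=\int k(x,\gamma)\,\pi(d\gamma)$ is finite for $|x|<\kappa+r$, and that
\[
M(x+\kappa)=M(x-\kappa)\quad\text{for }|x|<r.
\]
If $m=\infty$, then $\pi$ is invariant under translation by $2\kappa$. If $m<\infty$, then $\pi$ is a multiple of Lebesgue measure.
\end{lemma}

\begin{proof}
If $m=\infty$, the functions $M(x\pm\kappa)/\phi(x)$ are the Laplace transforms of the measures $e^{-\gamma^2/2}\pi(d\gamma\pm\kappa)$. They are finite and equal near $0$, so these measures are equal.

Let $m<\infty$. By \eqref{factor}, $M(x)=\omega(x){\cal L}(\zeta(x))$, where
\[
{\cal L}(y)=\int E(W^2e^{y\gamma W})\,\phi(\gamma)\,\pi(d\gamma)
\]
is the Laplace transform of a positive measure. The map $\zeta:\R\to(-\sqrt m,\sqrt m)$ is real analytic and has a real analytic inverse. So $M$ is analytic for $|x|<\kappa+r$. By hypothesis, its restriction to this interval extends to an analytic function on $\R$ with period $2\kappa$. Hence ${\cal L}$ has an analytic continuation along all of $(-\sqrt m,\sqrt m)$. By Landau's theorem, the integral defining ${\cal L}$ converges on that interval. Therefore $M$ itself is finite, continuous and periodic on $\R$.

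In particular $M$ is bounded. For $0<x_1<x_2$, Lemma \ref{kernel}(iii) gives
\[
|M(x_2)-M(x_1)|\le C_m\int_{x_1}^{x_2}\frac{M(2x)}{x}\,dx\le C\log(x_2/x_1).
\]
Add the same large multiple of $2\kappa$ to $x_1$ and $x_2$. The left side is unchanged and the right side tends to zero, so $M$ is a constant $\lambda>0$.

Lebesgue measure multiplied by $\lambda$ produces the same $M$, and hence the same ${\cal L}$. Now
${\cal L}^{(j)}(0)=E(W^{j+2})\int\gamma^j\phi(\gamma)\,\pi(d\gamma)$.
Thus $\lambda^{-1}\phi(\gamma)\pi(d\gamma)$ has the moments of the standard normal distribution. That distribution is determined by its moments, so $\pi(d\gamma)=\lambda\,d\gamma$.
\end{proof}

Now let $\kappa>0$ and $L>0$ be arbitrary. Fix a smooth odd function $g_0$ that is negative on $(L/2,L)$ and zero on the rest of $[0,\infty)$. Put
\[
x_0=\max(L-\kappa,\ L/2+\kappa)<L+\kappa.
\]
Then $g_0^*$ is smooth and even, and it is positive for $x_0<|x|<L+\kappa$. If $g=\lambda g_0+g_1$, where $\lambda\in\R$ and $g_1$ is smooth with support in $(-L/2,L/2)$, then
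\begin{equation}\label{edge}
Dg(x)=-\lambda g_0^*(x)\quad\text{and}\quad g^*(x)=|\lambda|\,g_0^*(x)\qquad\text{for }|x|\ge x_0.
\end{equation}

\begin{lemma}\label{dual}
Let $\Lambda\subset\R$ be closed. If $m<\infty$, suppose that $\Lambda\ne\R$. If $m=\infty$, suppose that $\Lambda$ contains no translate of $2\kappa\Z$. Then there are $\delta\in(0,1)$ and a function $g=g_0+g_1$ of the above form such that
\[
K(Dg+\delta g^*)(\gamma)<0\quad\text{for every }\gamma\in\Lambda.
\]
If $\Lambda=-\Lambda$, then $g$ can be chosen to be odd.
\end{lemma}

\begin{proof}
Let $q=Kg_0^*$, which is positive, continuous and even. By Lemma \ref{kernel}(ii) and symmetry, for each $0<x_1<L+\kappa$,
\begin{equation}\label{tail}
\sup_{|x|\le x_1}k(x,\gamma)/q(\gamma)\to0\quad\text{as }|\gamma|\to\infty.
\end{equation}
For $g=\lambda g_0+g_1$, it follows from \eqref{edge} and \eqref{tail} that $KDg/q\to-\lambda$ and $Kg^*/q\to|\lambda|$ as $|\gamma|\to\infty$. So the functions $KDg/q$ form a linear space of continuous functions on the compact set $\bar\Lambda=\Lambda\cup\{-\infty,\infty\}$.

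Suppose that no member of this space is strictly negative on $\bar\Lambda$. By the Hahn--Banach and Riesz theorems, some probability measure $\nu$ on $\bar\Lambda$ integrates every member to zero. Taking $g=g_0$ shows that $\nu$ is not concentrated on $\{-\infty,\infty\}$. Let $\pi$ be the nonzero measure $\nu(d\gamma)/q(\gamma)$ on $\Lambda$, and define $M$ as in Lemma \ref{rigid}. By \eqref{tail}, $M$ is finite and continuous for $|x|<L+\kappa$. Taking $\lambda=0$ gives
\[
0=\int Dg_1(x)M(x)\,dx=\int g_1(x)\{M(x+\kappa)-M(x-\kappa)\}\,dx
\]
for every $g_1$. Hence Lemma \ref{rigid} applies with $r=L/2$. The support of $\pi$ is then $\R$ if $m<\infty$, and contains a translate of $2\kappa\Z$ if $m=\infty$. This support lies in $\Lambda$, which is a contradiction.

So some $g$ has $KDg/q<0$ on $\bar\Lambda$. The values at $\pm\infty$ show that $\lambda>0$, and we rescale to make $\lambda=1$. If $\Lambda=-\Lambda$, replace $g$ by $\{g(x)-g(-x)\}/2$. This replaces $KDg$ by its even part and so preserves the inequality. On the compact set $\bar\Lambda$, the function $KDg/q$ is bounded away from zero and $Kg^*/q$ is bounded. Any sufficiently small $\delta$ will therefore do.
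\end{proof}

To prove Theorem 1, apply Lemma \ref{dual} with $\kappa=\rho t$, $L=d-\kappa$ and $\Lambda=\R\setminus U$. Apply Lemma \ref{exact} to the resulting $g$, with $\eta$ so small that $2C\eta\le\delta$. This gives an exact interval, symmetric if $U=-U$, for which
\begin{equation}\label{final}
s-t\le\tfrac12\eta\,(Dg+\delta g^*).
\end{equation}
By \eqref{len}, $e(\gamma)<1$ for every $\gamma\in\Lambda$. \hfill$\square$

\heading{Appendix B: Proofs of Theorems 2 and 3}

We begin with a reduction to one dimension that applies for every $m$. Fix $\sigma$ and $\beta^{(0)}$, put $a_0=(X^TX)^{-1}a/\sqrt{v_{11}}$, and restrict $\beta$ to the line $\beta^{(0)}+\mu\sigma a_0$, $\mu\in\R$. Then
\[
\frac{\hat\Theta-a^T\beta^{(0)}}{\sigma\sqrt{v_{11}}}=\frac{(Xa_0)^T(Y-X\beta^{(0)})}{\sigma}\sim N(\mu,1).
\]
The component of $Y$ orthogonal to the unit vector $Xa_0$ is independent of this statistic, and its distribution does not involve $\mu$. Average a valid confidence set $\varphi$ over this component, and express $\theta'$ in the same units as $\mu$. We obtain a function $\psi(x,\mu')\in[0,1]$ with
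\begin{equation}\label{valid}
\int\psi(x,\mu)\,\phi(x-\mu)\,dx\ge1-\alpha\quad\text{for all }\mu.
\end{equation}
The expected length of $\varphi$ at $\mu$ is $\sigma\sqrt{v_{11}}\,{\cal E}(\mu)$, where
\[
{\cal E}(\mu)=\iint\psi(x,\mu')\,\phi(x-\mu)\,dx\,d\mu'.
\]
The points $\beta^{(j)}$ correspond to $\mu=2jz$.

Let $\psi_0(x,\mu)$ be the indicator of $|x-\mu|\le z$, and put $r(u)=\big||u|-z\big|$. We measure the distance between $\psi$ and $\psi_0$ by
\[
S=\iint|\psi-\psi_0|(x,\mu)\,\min\{r(x-\mu),1\}\,\{\phi(x)+\phi(x-2z)\}\,dx\,d\mu.
\]

\begin{lemma}\label{lattice}
Suppose that \eqref{valid} holds and that $\sup_j{\cal E}(2jz)<\infty$. There is $C$, depending only on $\alpha$, such that for $0<\epsilon\le1$,
\[
\sum_{j\in\Z}e^{-\epsilon|j|}\{{\cal E}(2jz)-2z\}\ge C^{-1}S-C\epsilon.
\]
\end{lemma}

\begin{proof}
Put $M(x)=\sum_je^{-\epsilon|j|}\phi(x-2jz)$. The sum in the lemma equals $\iint(\psi-\psi_0)(x,\mu)M(x)\,dx\,d\mu$. We shall use
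\[
\int M\le\frac3\epsilon,\qquad \Big|\log\frac{M(x+2z)}{M(x)}\Big|\le\epsilon,\qquad M(x)\ge e^{-1}\{\phi(x)+\phi(x-2z)\}.
\]
Fix $\mu$, write $x=\mu+u$, and define
\[
\lambda=\frac{\{M(\mu-z)M(\mu+z)\}^{1/2}}{\phi(z)},\qquad w(u)=\log\frac{M(\mu+u)}{\lambda\,\phi(u)}.
\]
Then $w(-z)=-w(z)$ and $|w(z)|\le\epsilon/2$.

The second derivative $w''(u)$ is the variance of $2jz$ when $j$ has probabilities proportional to $e^{-\epsilon|j|}\phi(x-2jz)$. Let $j_0=\lfloor x/(2z)\rfloor$. After division by $e^{-\epsilon|j_0|}$, the weight of $j_0+i$ is at most $e^{|i|}\phi(2z\max(|i|-1,0))$, which is summable over $i$. For $i=0$ and $i=1$ it is at least $e^{-1}\phi(2z)$. Two distinct points thus have probabilities bounded away from zero, and so $w''\ge2c_0$ for some $c_0>0$ depending only on $\alpha$.

Consequently $w(u)-w(z)u/z-c_0(u^2-z^2)$ is convex and vanishes at $\pm z$. Let $\iota=\iota(u)$ equal $-1$ for $|u|\le z$ and $1$ otherwise. We obtain
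\[
\iota\,w(u)\ge c_0|u^2-z^2|-\frac{\epsilon|u|}{2z}\ge(|u|+z)\Big\{c_0r(u)-\frac{\epsilon}{2z}\Big\}.
\]
If $r(u)\ge\epsilon/(c_0z)$, this is at least $c_0z\,r(u)/2$. Otherwise it is at least $-C\epsilon$. Combining the two cases,
\begin{equation}\label{pointwise}
\iota\,(1-e^{-w(u)})\ge C^{-1}\min\{r(u),1\}-C\epsilon\,{\bf 1}\{r(u)<\epsilon/(c_0z)\}.
\end{equation}
Now $\psi-\psi_0=\iota\,|\psi-\psi_0|$. By \eqref{valid},
\[
\int(\psi-\psi_0)M\,dx\ge\int(\psi-\psi_0)\{M-\lambda\phi(u)\}\,dx=\int|\psi-\psi_0|\,\iota\,(1-e^{-w(u)})\,M\,dx.
\]
Insert \eqref{pointwise} and integrate over $\mu$. The first term contributes at least $C^{-1}S$. For each $x$, the indicator in the second term is nonzero on a set of $\mu$ of measure at most $4\epsilon/(c_0z)$. That term therefore contributes at least $-C\epsilon^2\int M\ge-3C\epsilon$.
\end{proof}

Under the hypothesis of Theorem 2, the sum in Lemma \ref{lattice} is nonpositive. Letting $\epsilon\to0$ gives $S=0$, so $\psi=\psi_0$ almost everywhere. But $\psi$ is an average of $\varphi\in[0,1]$ with respect to a positive density, and $\psi_0$ takes only the values $0$ and $1$. Hence $\varphi$ is the indicator of $I$ almost everywhere. This proves Theorem 2.

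We turn to Theorem 3. If $U$ misses a progression, choose $\beta^{(0)}$ so that the values of $\gamma$ at the $\beta^{(j)}$ form this progression. Theorem 2 then excludes (b). Thus (b) implies (a), and clearly (c) implies (b). If (a) holds, Lemma \ref{dual} applies with $m=\infty$, $\kappa=\rho z$, $L=d-\kappa$ and $\Lambda=\R\setminus U$. Lemma \ref{exact} and \eqref{final} now give (c), and the assertion about symmetry, exactly as for Theorem 1. \hfill$\square$

\heading{Appendix C: Proof of Theorem 4}

\noindent\underbar{Upper bounds} \ Suppose that $U$ misses a progression. Take a valid confidence set with $e\le1$ whenever $\gamma\notin U$, and a parameter value with $\gamma=\gamma_0$. Apply the reduction of Appendix B to the line through this parameter value. Along the line, $\gamma$ increases at rate $\rho$ in $\mu$. We can therefore choose $\beta^{(0)}$ so that the points $\mu=2jz$ all have $\gamma\notin U$, and the given parameter value corresponds to some $\mu_0\in[0,2z)$. In case (c) we can take $\mu_0=0$.

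We have ${\cal E}(2jz)\le2tE(W)\le2t$ for all $j$. Also $0\le t-z\le C/m$, by the standard expansion of Student's quantile. Lemma \ref{lattice}, with $\epsilon=m^{-1/2}$, gives
\[
\sum_je^{-\epsilon|j|}\{2t-{\cal E}(2jz)\}+C^{-1}S\le C\epsilon+\frac{6(t-z)}{\epsilon}\le Cm^{-1/2}.
\]
Every term on the left is nonnegative. Hence $2t-{\cal E}(0)\le Cm^{-1/2}$ and $S\le Cm^{-1/2}$. At the given parameter value $e\ge{\cal E}(\mu_0)/(2t)$, so the upper bound in (c) follows.

For general $\mu_0\in[0,2z)$, we have $\phi(x-\mu_0)\le C\{\phi(x)+\phi(x-2z)\}$. Splitting the integral according as $r(x-\mu)<m^{-1/4}$ or not, we find that
\[
2z-{\cal E}(\mu_0)\le\iint|\psi-\psi_0|\,\phi(x-\mu_0)\,dx\,d\mu\le4m^{-1/4}+Cm^{1/4}S\le Cm^{-1/4}.
\]
This proves the upper bound in (b).

\medskip

For the lower bounds, Theorem 1 deals with any finite number of values of $m$. We may thus suppose that $m$ is large. Put $\Lambda=\R\setminus U$, and write $K_m$ for $K$ when the dependence on $m$ matters.

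\begin{lemma}\label{stable}
Let $f_m$, $m\le\infty$, be continuous functions that vanish outside a common bounded interval, with $f_m\to f_\infty$ uniformly. Let $x_1>0$. Suppose that $f_m(x)\le0$ for $|x|\ge x_1$ and all large $m$, and that $f_\infty$ takes negative values in both $(x_1,\infty)$ and $(-\infty,-x_1)$. If $K_\infty f_\infty<0$ on $\Lambda$, then $K_mf_m<0$ on $\Lambda$ for all large $m$, and $K_mf_m(\gamma_0)\to K_\infty f_\infty(\gamma_0)<0$.
\end{lemma}

\begin{proof}
For large $m$, we have $f_m\le-C^{-1}$ on a fixed compact interval in $(x_1,\infty)$. By Lemma \ref{kernel}(ii), the contribution of this interval to $K_mf_m(\gamma)$ outweighs that of $[-x_1,x_1]$ for all $\gamma\ge\Gamma$, where $\Gamma$ does not depend on $m$. The same argument applies for $\gamma\le-\Gamma$. On $[-\Gamma,\Gamma]$, $K_mf_m\to K_\infty f_\infty$ uniformly, because $W\to1$ in mean square.
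\end{proof}

\noindent\underbar{Lower bound in (a)} \ Take $g$ and $\delta$ from Lemma \ref{dual}, with $m=\infty$, $\kappa=\rho z$ and $L=1$. Let $f_m=Dg+\delta g^*$, computed with $\kappa=\rho t(m)$. By \eqref{edge}, Lemma \ref{stable} applies with any $x_1$ strictly between the limiting value of $x_0$ and $1+\rho z$. The constants in Lemma \ref{exact} do not depend on $m$, so \eqref{final} holds with one value of $\eta$ for all $m$. By \eqref{len}, for large $m$ the resulting exact interval has $e<1$ on $\Lambda$ and $e(\gamma_0)\le1-C^{-1}$.

\medskip

\noindent\underbar{Lower bounds in (b) and (c)} \ We first find a function that would reduce expected length on $\Lambda$. We then correct it, far from the origin, so that it has the form $Dg$.

Choose $\kappa'>0$ so small that $U$ contains an interval of length greater than $2\kappa'$. Apply Lemma \ref{dual} with $m=\infty$, $L=1$ and $\kappa'$ in place of $\kappa$. In the notation of that lemma, let $f$ be the positive multiple of $Dg+\delta g_0^*$ that has $\int f=1$. This is possible because $\int Dg=0$. The function $f$ is smooth, has compact support, and is even if $U=-U$. Since $g_0^*\le g^*$, we have $K_\infty f<0$ on $\Lambda$. By \eqref{edge} and Lemma \ref{stable}, for all large $m$,
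\begin{equation}\label{seed}
K_mf<0\ \text{ on }\Lambda,\qquad K_mf(\gamma_0)\le-C^{-1}.
\end{equation}
Only $f$ is retained from this step.

From now on $\kappa=\rho t$ and $\ell=2\kappa$, so that $\ell$ is bounded and bounded away from zero. Fix a smooth even function $B_1\ge0$ that vanishes for $|x|\ge1$ and satisfies $\sum_jB_1(x-j)=1$. Put $B(x)=B_1(x/\ell)/\ell$, so that $\int B=1$. Let $N=\lceil N_0\sqrt m\,\rceil$, where the constant $N_0\geq1$ is chosen below. The constants $C$ do not depend on $m$ or $N_0$, and $m$ is taken to be large in terms of $N_0$. Define
\[
h_1(x)=\frac1{2N}\sum_{N<|j|\le2N}(B-f)(x-j\ell),\qquad
h_2(x)=\frac1{12N+1}\sum_{|j|\le6N}B(x-j\ell),
\]
and $h=f+h_1-h_2$. By construction, $\sum_{j\in\Z}h(x-j\ell)=0$ for all $x$. We may therefore define
\[
g(x)=\sum_{j\ge0}h(x+\kappa+j\ell)=-\sum_{j\ge0}h(x-\kappa-j\ell).
\]
This function is smooth, satisfies $Dg=h$, vanishes for $|x|\ge(6N+1)\ell-\kappa$, and is odd if $f$ is even. The sums $\sum_j|h(x-j\ell)|$ and $\sum_j|h'(x-j\ell)|$ are at most $C$, so $|g|\le C$ and $|g'|\le C$. Since $N\le m$ for large $m$, Lemma \ref{exact} applies with a fixed $A$.

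For $|x|\le6N\ell$ we have $h_2(x)=1/\{(12N+1)\ell\}$. For $|x|>6N\ell$, one of $g(x\pm\kappa)$ is zero, so that $g^*=|h|=h_2$ there. Hence $g^*\le CNh_2$ everywhere. Take $\eta=\eta_1/N$, with $\eta_1>0$ a sufficiently small constant. Lemma \ref{exact} gives an exact interval with
\begin{equation}\label{large}
s-t\le\tfrac12\eta\,\big(f+h_1-\tfrac12h_2\big).
\end{equation}
It remains to prove that, for a suitable $N_0$,
\begin{equation}\label{claim}
K\big(h_1-\tfrac12h_2\big)(\gamma)\le0\quad\text{for all }\gamma.
\end{equation}

Because $\int(B-f)=0$, the primitive $H_1(x)=\int_{-\infty}^xh_1$ is an average of translates of a bounded function with compact support. Both $h_1$ and $H_1$ are bounded in absolute value by $C/N$, and both vanish unless $N\ell/2\le|x|\le3N\ell$. Integration by parts and Lemma \ref{kernel}(iii) give, for every $\gamma$,
\[
|Kh_1(\gamma)|\le\frac CN\cdot\frac{2}{N\ell}\int|x\,\partial_xk(x,\gamma)|\,dx\le\frac{C}{N_0N}.
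\]
As $m\to\infty$, $W\to1$ in mean square, and $(\hat\gamma-\gamma)/N\to0$ in probability uniformly for $|\gamma|\le5N\ell$. So for these $\gamma$ and large $m$, we have $Kh_2(\gamma)\ge1/(13N\ell)$. Choosing $N_0$ large proves \eqref{claim} for $|\gamma|\le5N\ell$.

For the remaining $\gamma$, put $x_1=3N\ell$ and note that
\[
h_1(x)-\tfrac12h_2(x)\le\tilde h(x):=\frac CN\,{\bf 1}\{|x|\le x_1\}-\tfrac12h_2(x)\,{\bf 1}\{x>x_1\}.
\]
The same convergence in probability shows that $N\ell\,K\tilde h(5N\ell)\to-1/24$. The function $\tilde h$ is nonnegative to the left of $x_1$ and nonpositive to its right. By Lemma \ref{kernel}(i), $K\tilde h(\gamma)/k(x_1,\gamma)$ is therefore nonincreasing in $\gamma\ge0$. This proves \eqref{claim} for $\gamma\ge5N\ell$. For $\gamma\le-5N\ell$, use $\tilde h(-x)$ in the same way.

Combining \eqref{len}, \eqref{large} and \eqref{claim}, we obtain
\[
t\,E(W)\{e(\gamma)-1\}\le\frac{\eta_1}{2N}\,K_mf(\gamma)\quad\text{for all }\gamma.
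\]
By \eqref{seed}, $e<1$ on $\Lambda$ and $1-e(\gamma_0)\ge(CN)^{-1}$. Since $N=\lceil N_0\sqrt m\,\rceil$ with $N_0$ fixed, Theorem 4 follows. \hfill$\square$

\begin{center}{\sl References}\end{center}

\rf {\sc BLYTH, C.R.} (1951). On minimax statistical decision procedures and their admissibility. {\sl Annals of Mathematical Statistics}, {\bf 22}, 22--42.

\rf {\sc EVANS, S.N., HANSEN, B.B. \& STARK, P.B.} (2005). Minimax expected measure confidence sets for restricted location parameters. {\sl Bernoulli}, {\bf 11}, 571--590.

\rf {\sc FARCHIONE, D. \& KABAILA, P.} (2008). Confidence intervals for the normal mean utilizing prior information. {\sl Statistics \& Probability Letters}, {\bf 78}, 1094--1100.

\rf {\sc HOFF, P.D. \& YU, C.} (2019). Exact adaptive confidence intervals for linear regression coefficients. {\sl Electronic Journal of Statistics}, {\bf 13}, 94--119.

\rf {\sc JOSHI, V.M.} (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. {\sl Annals of Mathematical Statistics}, {\bf 40}, 1042--1067.

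\rf {\sc KABAILA, P. \& GIRI, K.} (2009). Confidence intervals in regression utilizing prior information. {\sl Journal of Statistical Planning and Inference}, {\bf 139}, 3419--3429.

\rf {\sc KABAILA, P., GIRI, K. \& LEEB, H.} (2010). Admissibility of the usual confidence interval in linear regression. {\sl Electronic Journal of Statistics}, {\bf 4}, 300--312. arXiv:1001.2939.

\rf {\sc LEEB, H. \& KABAILA, P.} (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. {\sl Journal of the Royal Statistical Society, Series B}, {\bf 79}, 801--813.

\rf {\sc PRATT, J.W.} (1961). Length of confidence intervals. {\sl Journal of the American Statistical Association}, {\bf 56}, 549--567.

\rf {\sc PUZA, B. \& O'NEILL, T.} (2006). Interval estimation via tail functions. {\sl Canadian Journal of Statistics}, {\bf 34}, 299--310.

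\rf {\sc STEIN, C.} (1955). A necessary and sufficient condition for admissibility. {\sl Annals of Mathematical Statistics}, {\bf 26}, 518--522.

\rf {\sc WIDDER, D.V.} (1941). {\sl The Laplace Transform}. Princeton, NJ: Princeton University Press.

\rf {\sc YU, C. \& HOFF, P.D.} (2018). Adaptive multigroup confidence intervals with constant coverage. {\sl Biometrika}, {\bf 105}, 319--335.

\end{document}
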